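# DIRECTIONS IN WHICH THE GENERALIZED SECOND-ORDER DERIVATIVE OF EVERY $C^{1,1}$ FUNCTION IS SINGLE-VALUED ALMOST EVERYWHERE

Claude

*Autonomous unpublished manuscript*

*Abstract.* Let $\mu$ be a Radon measure on an $n$-dimensional Euclidean space. We consider the largest field of cones $\mathscr D(\mu,x)$ such that, for each $C^{1,1}$ function and $\mu$-almost every $x$, the generalized second-order directional derivative is a single point in all directions from $\mathscr D(\mu,x)$. We determine which cones occur. For singular measures they are exactly those common zero sets of quadratic forms which lie in a hyperplane. Hence, in contrast to the first-order theory of Alberti and Marchese, they need not be linear subspaces when $n\geqslant3$. We also find all possible pairs formed by this cone and the decomposability bundle. In particular, each of these cones is realized by a measure on a purely unrectifiable compact set.

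*Keywords:* $C^{1,1}$ functions, generalized second-order directional derivative, generalized Hessian matrix, singular measures, decomposability bundle, Riesz products

*MSC 2020:* 49J52, 26B05, 28A75, 90C29

## 1. Introduction

In optimization problems with $C^{1,1}$ data the Hessian matrix may fail to exist at a solution. Two common substitutes are the generalized Hessian of Hiriart-Urruty, Strodiot and Nguyen [7] and the set-valued directional derivative $\partial_*^2f(x)(d,d)$ of Liu [10]. Liu, Neittaanmäki and Křížek [11] used the latter in their optimality conditions for multiobjective programming (see also [6], [9]). Their conditions have to be checked for every element of this set, with a multiplier that may depend on the element. If the set is a single point, one inequality per direction remains, as for $C^2$ data.

By Rademacher's theorem, this simplification occurs outside a Lebesgue null set. However, sets of solutions are often Lebesgue null themselves. We therefore ask the following question. *Given an arbitrary measure $\mu$, in which directions $d$ is $\partial_*^2f(x)(d,d)$ a single point for $\mu$-almost every $x$, whatever the function $f\in C^{1,1}$?*

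The corresponding first-order question has been settled. Alberti and Marchese [2] proved that the directions in which all Lipschitz functions are differentiable $\mu$-almost everywhere form a linear subspace $V(\mu,x)$, the decomposability bundle. De Philippis and Rindler [5] proved that this subspace is proper if $\mu$ is singular. Applying [2] to $\nabla f$ shows that $\partial_*^2f(x)(d,d)$ is a single point for $d\in V(\mu,x)$. This is the best earlier pointwise result known to us. Second derivatives with respect to a measure are also studied in [3], but in the sense of Sobolev spaces.

We show that the second-order answer is of a different kind. Call a set an *intersection of quadrics* if it is the common zero set of a family of quadratic forms. For singular $\mu$, the directions in question form an intersection of quadrics which lies in a hyperplane and is invariant under translations by $V(\mu,x)$ (Theorem 3.1). There is no other restriction (Theorem 3.3). For instance, there is a measure in dimension four for which $V(\mu,x)=\{0\}$, while the second-order directions are exactly those with $d_1^2+d_2^2=d_3^2$ and $d_4=0$.

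Several of our tools have known prototypes. Closability of first-order directional derivatives is studied in [1]. The link between porosity and the linearity of directional derivatives comes from [13], and the use of Egorov's theorem to combine directions from [12]. Our examples are Riesz products (see [15]), and their test functions are sums of oscillations with rank-one Hessians. Both devices are known from proofs of Ornstein's non-inequality [4], [8].

We write $E_n$ for the Euclidean space with basis $e_1,\dots,e_n$, and $\mathscr B_r(x)$ for an open ball. Hyperplanes pass through the origin and gradients are rows. For matrices we put $A(d,d)=d^TAd$ and $A:B=\operatorname{tr}(A^TB)$, and we use the Frobenius norm. A function $f\colon E_n\to E_m$ is of class $C^{1,1}$ if it is differentiable and $\nabla f$ is locally Lipschitz continuous. Set
$$f_{x,t}(y)=2t^{-2}\big(f(x+ty)-f(x)-t\nabla f(x)y\big),\qquad t>0 .$$
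A direct computation gives
$$f_{x,t}(y+sw)-f_{x,t}(y)-s\nabla f_{x,t}(y)w=s^2f_{x+ty,\,st}(w),\qquad s>0. \tag{1.1}$$

By the Arzelà–Ascoli theorem, every sequence $t_i\to0^+$ has a subsequence along which $f_{x,t_i}$ converges in $C^1_{\rm loc}$. We call the limits *blow-ups* of $f$ at $x$. Each blow-up $G$ satisfies $\|G(y)\|\leqslant C\|y\|^2$ on $E_n$. The derivative of [10], [11] is
$$\partial_*^2f(x)(d,d)=\{G(d)\mid G\text{ is a blow-up of }f\text{ at }x\}.$$
Let $\omega_f(x,d)$ be the diameter of this set. It is Borel in $x$ and a seminorm in $f$. If $\nabla f$ has Lipschitz constant $C$ near $x$, then $\omega_f(x,\cdot)$ has Lipschitz constant $4C$ on the unit ball. Our object is the closed cone
$$\mathscr D_f(x)=\{d\in E_n\mid \omega_f(x,d)=0\}.$$

The generalized Hessian $\partial^2f(x)$ is the convex hull of all limits of $(\nabla^2f_1(x^i),\dots,\nabla^2f_m(x^i))$, where $x^i\to x$ are points of twice differentiability. For $M=(M_1,\dots,M_m)$, the vector $M(d,d)$ has components $M_j(d,d)$.

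## 2. Auxiliary lemmas

From now on $\mu$ is a positive Radon measure on $E_n$, and "a.e." refers to $\mu$ unless stated otherwise. Its absolutely continuous and singular parts with respect to the Lebesgue measure are $\mu^a$ and $\mu^s$. We start with two known results.

**Lemma 2.1.** *There are subspaces $V(\mu,x)$ with the following properties.*

(i) *Every Lipschitz function is differentiable along $V(\mu,x)$ at a.e. $x$.*

(ii) *Some Lipschitz function has, at a.e. $x$, no derivative in any direction $v\notin V(\mu,x)$.*

Proof. See [2], Theorem 1.1. □

**Lemma 2.2.** *Let $\tau=(T,b,a)$ be a finite Radon measure whose components take values in the symmetric matrices, in $E_n$ and in $E_1$, respectively. Suppose that $\sum_{i,j}\partial_i\partial_jT_{ij}+\operatorname{div}b-a=0$ in the sense of distributions. Then for $|\tau|^s$-a.e. $x$ there is $\xi\ne0$ such that $\frac{\mathrm dT}{\mathrm d|\tau|}(x)(\xi,\xi)=0$.*

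Proof. This is a special case of [5], Theorem 1.1. □

The next lemma shows that our question is well posed.

**Lemma 2.3.** *There exists $f^\mu\colon E_n\to E_n$ with Lipschitz gradient such that for every $f\in C^{1,1}$ we have $\mathscr D_{f^\mu}(x)\subset\mathscr D_f(x)$ a.e.*

Proof. Only null sets matter, so let $\mu$ be finite. Let $X$ be the set of scalar functions with $f(0)=0$, $\nabla f(0)=0$ and $1$-Lipschitz gradient. For a sequence $\{f_i\}\subset X$ put $\mathscr D(x)=\bigcap_i\mathscr D_{f_i}(x)$. This is the zero set of $\sum_i2^{-i}\omega_{f_i}(x,\cdot)$. If $K_1,K_2,\dots$ are the closed balls with rational centres and radii, then the sets in the sum
$$\sum_j2^{-j}\mu\{x\mid\mathscr D(x)\cap K_j\neq\emptyset\}$$
are Borel. Countably many sequences can be merged into one, so some sequence $\{f_i\}$ minimizes this sum. Adding a function $f\in X$ does not decrease the sum, and hence $\mathscr D(x)\subset\mathscr D_f(x)$ a.e. By taking components, cutting off and normalizing, we get the same inclusion for every $f\in C^{1,1}$.

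Let $c_1,c_2,\dots$ be independent random vectors, uniformly distributed in $[0,1]^n$, and put $f^c=\sum_i2^{-i}f_ic_i$. Clearly $\mathscr D(x)\subset\mathscr D_{f^c}(x)$. Fix $x$, $i$ and $\eta>0$, and let $\Sigma$ be the set of unit vectors $d$ with $\omega_{f_i}(x,d)\geqslant\eta$. If $d\in\Sigma$ and all $c_j$, $j\ne i$, are fixed, then any two values of $c_i$ for which $\omega_{f^c}(x,d)\leqslant\delta$ differ by at most $2^{i+1}\delta/\eta$. So this inequality has probability $O(\delta^n)$, uniformly in $d\in\Sigma$.

The set $\Sigma$ has a $\delta$-net of $O(\delta^{1-n})$ points, and the functions $\omega_{f^c}(x,\cdot)$ are uniformly Lipschitz on $\Sigma$. Thus $\mathscr D_{f^c}(x)$ meets $\Sigma$ with probability $O(\delta)$ for every $\delta$, that is, with probability zero. Consequently, for every $x$ we have $\mathscr D_{f^c}(x)=\mathscr D(x)$ almost surely. This equality defines a Borel set of pairs $(c,x)$, since it can be tested with the balls $K_j$. Fubini's theorem gives a suitable $c$. □

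We define
$$\mathscr D(\mu,x)=\mathscr D_{f^\mu}(x),\qquad U(x)=\operatorname{span}\mathscr D(\mu,x).$$
Up to a null set, this does not depend on the choice of $f^\mu$. It is the largest field of cones that is contained a.e. in $\mathscr D_f(x)$ for each $f\in C^{1,1}$.

A bounded Borel vector field $d$ will be called *regular* if $d(x)\in\mathscr D(\mu,x)$ a.e. By Castaing's representation ([14], Theorem 14.5), we can fix regular fields $d^1,d^2,\dots$ whose values at each $x$ are dense in $\mathscr D(\mu,x)\cap\operatorname{cl}\mathscr B_1(0)$.

A sequence of scalar functions $u_k\in C^2(E_n)$ is a *null sequence* if $u_k\to0$ and $\nabla u_k\to0$ uniformly, while the Hessians $\nabla^2u_k$ are uniformly bounded. For $\chi\in C_c^\infty$, the products $\chi u_k$ again form a null sequence, and
$$\nabla^2(\chi u_k)-\chi\nabla^2u_k\to0\quad\text{uniformly.}\tag{2.1}$$
A bounded Borel vector field $d$ is *closable* if
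$$\int_F\nabla^2u_k(d,d)\,\mathrm d\mu\to0$$
for every null sequence and every compact set $F$.

**Lemma 2.4.** *Let $F$ be compact, and let each of the matrix functions $A_1,\dots,A_p$ be the uniform limit on $F$ of the Hessians of a null sequence. Then there is a scalar $f\in C^{1,1}$ with the following property. For every $x\in F$ there is a symmetric matrix $B$ such that the quadratic forms of $B,\ B+A_1(x),\dots,B+A_p(x)$ are blow-ups of $f$ at $x$.*

Proof. Extend the $A_j$ to bounded continuous functions on $E_n$. Let $C$ bound them and all the given Hessians. Let $P_1,P_2,\dots$ be the periodic sequence $A_1,-A_1,\dots,A_p,-A_p,A_1,\dots$

Starting from $O_0=E_n$ and $t_0=1$, we choose successively $v_i\in C_c^2(O_{i-1})$, an open set $O_i$ with $F\subset O_i\subset O_{i-1}$, and $t_i\in(0,t_{i-1}/2)$. Writing $w_i=v_1+\dots+v_i$, we require
$$|v_i|+\|\nabla v_i\|\leqslant2^{-i}t_{i-1}^2,\qquad\|\nabla^2v_i\|\leqslant C+1\quad\text{on }E_n,$$
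$$\|\nabla^2v_i-P_i\|<2^{-i}\quad\text{on }O_i,$$
$$\|\nabla^2w_i(z)-\nabla^2w_i(x)\|\leqslant1/i\quad\text{if }\|z-x\|\leqslant it_i .$$
By (2.1), we may take $v_i=\pm\chi u_k$, where $\{u_k\}$ is the appropriate null sequence, $\chi\colon E_n\to[0,1]$ is a cut-off function equal to $1$ near $F$, and $k$ is large.

Given $z$ and $i$, let $j\leqslant i$ be the largest index with $z\in O_j$. Then $\|\nabla^2w_j(z)\|\leqslant C+1$, and $\nabla^2v_l(z)=0$ for $l>j+1$. Hence $\|\nabla^2w_i\|\leqslant2C+2$, and $f=\lim w_i$ belongs to $C^{1,1}$.

Since $|f-w_i|+\|\nabla(f-w_i)\|\leqslant2^{-i}t_i^2$, we have $f_{x,t_i}(y)-\nabla^2w_i(x)(y,y)\to0$ locally uniformly in $y$. For $x\in F$ the assertion follows with $B=\sum_i(\nabla^2v_i(x)-P_i(x))$. □

**Lemma 2.5.** (i) *Every regular field is closable.*

(ii) *Let $d$ be closable, $F$ compact and $\varepsilon>0$. Then there are finite measures $S$, $b$, $a$, with $S$ symmetric and $|S|(E_n)\leqslant\varepsilon$, such that*
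$$\int_F\nabla^2u(d,d)\,\mathrm d\mu=\int\nabla^2u:\mathrm dS+\int\nabla u\,\mathrm db+\int u\,\mathrm da\qquad\forall u\in C_c^2(E_n).\tag{2.2}$$

Proof. (i) Let $d$ be regular but not closable. Then for some compact $F$ the Hessians of a null sequence converge weakly in $L^2(\mu|_F)$ to a function $A$ with $\int_FA(d,d)\,\mathrm d\mu\neq0$. Convex combinations of tails of a null sequence form a null sequence. By Mazur's lemma and passage to a subsequence, we may therefore assume convergence a.e. on $F$. By Egorov's theorem the convergence is uniform on a compact set $F'$ of positive measure on which $A(d,d)\ne0$. Lemma 2.4 gives $f$ with $d(x)\notin\mathscr D_f(x)$ on $F'$, a contradiction.

(ii) Denote the left-hand side of (2.2) by $\Phi(u)$. There is $C$ such that
$$|\Phi(u)|\leqslant\varepsilon\|\nabla^2u\|_\infty+C(\|\nabla u\|_\infty+\|u\|_\infty).$$
Indeed, $|\Phi(u)|\leqslant C_0\|\nabla^2u\|_\infty$ for some $C_0$. So functions $u_k$ violating the inequality for $C=k$, normalized by $\|\nabla^2u_k\|_\infty=1$, would form a null sequence with $|\Phi(u_k)|>\varepsilon$. Now regard $\Phi$ as a functional on the triples $(\nabla^2u,\nabla u,u)$ and apply the Hahn–Banach and Riesz theorems. □

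For doubling measures, part (i) can be reversed.

**Lemma 2.6.** *Suppose that*
$$\limsup_{r\to0^+}\frac{\mu(\mathscr B_{2r}(x))}{\mu(\mathscr B_r(x))}<\infty\quad\text{for a.e. }x.\tag{2.3}$$
*Then every closable field $d$ is regular.*

Proof. Let $f$ be a component of $f^\mu$ and let $F$ be a closed ball. Choose mollifications $f^k\to f$ such that $\nabla^2f^k(d,d)$ converges weakly in $L^2(\mu|_F)$ to a bounded function $h$. Let $S_j,b_j,a_j$ satisfy (2.2) with $\varepsilon=2^{-j}$. By the Besicovitch differentiation theorem, a.e. interior point $x$ of $F$ has the following properties:

- it satisfies (2.3) and is a $\mu$-Lebesgue point of $d$ and $h$;
- all the measures $|S_j|,|b_j|,|a_j|$ have finite derivatives with respect to $\mu$ at $x$;
- the derivatives $s_j(x)$ of $|S_j|$ tend to zero (because $\sum_j\int s_j\,\mathrm d\mu\leqslant1$).

Fix such a point with $e=d(x)\neq0$, and fix a blow-up $G=\lim f_{x,t_i}$. It suffices to prove that $G(e)=h(x)$.

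By (2.3), after passing to a subsequence, the measures $\nu_i=\mu(x+t_i\,\cdot)/\mu(\mathscr B_{t_i}(x))$ converge weakly to a Radon measure $\nu$ with $0\in\operatorname{supp}\nu$. Take $\psi\in C_c^2(\mathscr B_R(0))$ with $\|\psi\|_{C^2}\leqslant1$ and insert $u(z)=t_i^2\psi((z-x)/t_i)$ into (2.2). For large $i$ we get
$$\Big|\int\nabla^2\psi(y)(d,d)\,\mathrm d\nu_i(y)\Big|\leqslant\frac{(|S_j|+t_i|b_j|+t_i^2|a_j|)(\mathscr B_{Rt_i}(x))}{\mu(\mathscr B_{t_i}(x))},\tag{2.4}$$
where $d$ is evaluated at $x+t_iy$. The upper limit of the right-hand side is at most $C_Rs_j(x)$, with $C_R$ independent of $j$. Hence the left-hand side tends to zero, uniformly in $\psi$.

In particular, $\partial_e^2\nu=0$. Mollifications of $\nu$ are therefore nonnegative and affine on lines parallel to $e$, and so constant on them. Thus $\nu$ is invariant under translations along $e$.

Next replace $\psi$ in (2.4) by $\psi\,(f^k)_{x,t_i}$. The $C^2$ norms of these products are bounded independently of $i$ and $k$. Letting first $k\to\infty$ and then $i\to\infty$, we obtain
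$$\int\big(2h(x)\psi+2\partial_e\psi\,\partial_eG+G\,\partial_e^2\psi\big)\,\mathrm d\nu=0 .$$
Invariance gives $\int\partial_e(G\,\partial_e\psi)\,\mathrm d\nu=0$. Subtracting, we find that $\partial_e\big((\partial_eG)\nu\big)=2h(x)\nu$.

Let $\ell$ be a linear function with $\ell(e)=1$. Then both $\nu$ and $(\partial_eG-2h(x)\ell)\nu$ are invariant under translations along $e$. So the continuous function $\partial_eG-2h(x)\ell$ is constant on each line of direction $e$ that meets $\operatorname{supp}\nu$. On the line through the origin this gives $\partial_eG(se)=2h(x)s$, whence $G(e)=h(x)$. □

The following two lemmas require no doubling assumption.

**Lemma 2.7.** *For $c\in(0,1)$ there is $C=C(c,n)$ with the following property. Let $F$ be compact and $\|e\|=1$. Suppose that for every $x\in F$ there are arbitrarily small $r>0$ with*
$$\mathscr B_{cr}(x+re)\cap F=\emptyset.\tag{2.5}$$
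*Then there is a null sequence with $\|\nabla^2u_k\|\leqslant C$ on $E_n$ and $\nabla^2u_k(e,e)\geqslant1$ on $F$.*

Proof. Constants $C$ in this proof depend only on $c$ and $n$. Let $e=e_1$ and write $y=(y_1,y')$. Take a smooth $\chi\colon E_1\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[1+c/4,\infty)$. Put
$$\phi(y)=\max\{0,\,1+y_1-48c^{-2}\|y'\|^2\},\qquad g=\chi(y_1)\phi^2,\qquad v=\chi(y_1)\phi^4 .$$
The functions $g\in C^1$ and $v\in C^2$ are supported in $\mathscr B_2(0)$. The part of their support where $y_1\geqslant1$ lies in $H=\mathscr B_{c/2}(e)$. Therefore,
$$\nabla^2v(e,e)=12g\quad\text{and}\quad\|\nabla^2v\|\leqslant Cg\qquad\text{outside }H.\tag{2.6}$$
Choose $a\in(0,1)$ such that $g\geqslant1/2$ on $\mathscr B_{2a}(0)$.

Given $\delta>0$, cover $F$ by finitely many balls $\mathscr B_{ar_i}(x_i)$, where $x_i\in F$, $\delta\geqslant r_1\geqslant r_2\geqslant\dots$, and each pair $(x_i,r_i)$ satisfies (2.5). Put $g_i(y)=g((y-x_i)/r_i)$. We go through the indices in order. We keep $i$ if the sum of the previously kept $g_j$ is less than $1/2$ at some point $z_i\in\mathscr B_{ar_i}(x_i)$. From now on only kept indices are used. By construction, $\Gamma=\sum g_i\geqslant1/2$ on $F$.

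If $j<i$, then $g_j(z_i)<1/2$, and so $\|z_i-z_j\|\geqslant ar_j$. A volume comparison gives
$$\#\{i\mid r\leqslant r_i\leqslant2r,\ y\in\mathscr B_{2r_i}(x_i)\}\leqslant C\qquad\forall y\in E_n\quad\forall r>0.\tag{2.7}$$
Summing over dyadic scales, we see that $\sum_{j<i}g_j$ has Lipschitz constant $C/r_i$. If $\Gamma(y)>0$, take the last $i$ with $y\in\mathscr B_{2r_i}(x_i)$. Then $\|y-z_i\|\leqslant3r_i$ and $\sum_{j<i}g_j(z_i)<1/2$, so $\Gamma(y)\leqslant C$.

Set $u(y)=\sum_ir_i^2v((y-x_i)/r_i)$. By (2.7), $|u|\leqslant C\delta^2$ and $\|\nabla u\|\leqslant C\delta$. If $y\in x_i+r_iH$, then $cr_i/2\leqslant\operatorname{dist}(y,F)\leqslant2r_i$. By (2.7), this happens for at most $C$ indices, and it never happens for $y\in F$. Now (2.6) gives $\|\nabla^2u\|\leqslant C$ on $E_n$ and $\nabla^2u(e,e)=12\Gamma\geqslant6$ on $F$. It remains to let $\delta\to0$. □

**Lemma 2.8.** *Let $F$ be compact. Then for a.e. $x\in F$ and all $y\in U(x)$ we have $\operatorname{dist}(x+ty,F)=o(t)$ as $t\to0^+$.*

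Proof. Call a Borel field $w$ *tangent* if, for every compact $F$, we have $\operatorname{dist}(x+tw(x),F)=o(t)$ at a.e. $x\in F$.

1) We show that real multiples of a regular field $d$ are tangent. We may assume that $\|d(x)\|\in\{0,1\}$ and consider $w=d$ or $w=-d$. If $w$ is not tangent, there are $F$ and $c\in(0,1)$ such that
$$\limsup_{t\to0^+}t^{-1}\operatorname{dist}(x+tw(x),F)>2c$$
on a subset of $F$ of positive measure. Take $C$ from Lemma 2.7. This subset contains a compact set $F'$ of positive measure on which $\|w-e\|\leqslant\min\{c,1/(4C)\}$ for a fixed unit vector $e$. Lemma 2.7 applies to $F'$ and gives a null sequence with $\nabla^2u_k(d,d)\geqslant1/2$ on $F'$. This contradicts Lemma 2.5 (i).

2) We show that the sum of tangent fields $v$ and $w$ is tangent. By the theorems of Lusin and Egorov, almost all of $F$ is covered by countably many compact sets $F'\subset F$ on which $w$ is continuous and $t^{-1}\operatorname{dist}(z+tw(z),F)\to0$ uniformly. For a.e. $x\in F'$ there are points $z_t=x+tv(x)+o(t)$ in $F'$. Then the point $z_t+tw(z_t)=x+t(v(x)+w(x))+o(t)$ is within $o(t)$ of $F$.

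Thus all rational linear combinations of the fields $d^j$ are tangent. Their values are dense in $U(x)$, and the set of $y$ with $\operatorname{dist}(x+ty,F)=o(t)$ is closed. □

The last lemma is the algebraic basis of our examples. Let $Z$ be an intersection of quadrics contained in $\Pi=\{x\mid x_n=0\}$. Write
$$Z=\{d\in\Pi\mid Q_1(d,d)=\dots=Q_p(d,d)=0\},$$
where $p\geqslant0$ and the $Q_j$ are nonzero symmetric matrices with $Q_je_n=0$. Put
$$\mathscr A=\{Q_1,\dots,Q_p\}\cup\{e_ie_n^T+e_ne_i^T\mid i=1,\dots,n\}.$$
Then
$$\{d\mid A(d,d)=0\ \ \forall A\in\mathscr A\}=Z,\qquad\{v\mid Av=0\ \ \forall A\in\mathscr A\}=\{0\}.\tag{2.8}$$

**Lemma 2.9.** *For $A\in\mathscr A$ and $\varepsilon>0$ there is a finite representation $A=\sum_jc_j\xi_j\xi_j^T$, with unit vectors $\xi_j$, having the following property. For every unit vector $d\in Z$ there is a symmetric matrix $T$ such that $\|T-dd^T\|\leqslant\varepsilon$ and $T(\xi_j,\xi_j)=0$ for all $j$.*

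Proof. The vectors $\xi_j$ can be normalized afterwards. Let $\delta>0$ be small.

For $A=2e_ne_n^T$ take the single vector $e_n$ and $T=dd^T$. For $A=e_ie_n^T+e_ne_i^T$ with $i<n$, take $\xi_\pm=e_n\pm\delta e_i$. Then $\xi_+\xi_+^T-\xi_-\xi_-^T=2\delta A$, and $T=dd^T-\delta^2d_i^2e_ne_n^T$ has the required properties.

Let $A$ be one of the $Q_j$ and let $k$ be its rank. Let $\alpha\in E_k$ have components $\pm1/(2k)$, with the signs of the nonzero eigenvalues of $A$. Since $\|\alpha\|^2<1/(2k)$, the matrices $\operatorname{diag}\alpha-\alpha\alpha^T$ and $\operatorname{diag}\alpha$ have the same inertia. By Sylvester's law there are linearly independent $a_1,\dots,a_k\in\Pi$ such that
$$A=\sum_{i=1}^k\alpha_ia_ia_i^T-a_0a_0^T,\qquad\text{where } a_0=\sum_{i=1}^k\alpha_ia_i .$$
Put $\alpha_0=-1$, $\alpha_{k+1}=1-\sum_{i=1}^k\alpha_i$ and $a_{k+1}=0$. Let $\xi_j=e_n+\delta a_j$ for $j=0,\dots,k+1$. Since $\sum_j\alpha_j=0$ and $\sum_j\alpha_ja_j=0$, we get $\sum_j\alpha_j\xi_j\xi_j^T=\delta^2A$.

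For a unit vector $d\in Z$ define $w\in\operatorname{span}\{a_1,\dots,a_k\}$ by $w^Ta_j=(d^Ta_j)^2$, $j=1,\dots,k$. This equality is trivial for $j=k+1$, and it holds for $j=0$ because $A(d,d)=0$. Hence
$$T=dd^T-\tfrac{\delta}{2}(we_n^T+e_nw^T)$$
satisfies $T(\xi_j,\xi_j)=0$ for all $j$. Finally, $w$ is bounded independently of $d$ and $\delta$. □

## 3. Necessary and sufficient conditions on the cone $\mathscr D(\mu,x)$

We first give the necessary conditions.

**Theorem 3.1.** *Let $\mu$ be a Radon measure on $E_n$.*

(i) *For a.e. $x$ the cone $\mathscr D(\mu,x)$ is an intersection of quadrics, and $\mathscr D(\mu,x)+V(\mu,x)=\mathscr D(\mu,x)$.*

(ii) *For every vector function $f\in C^{1,1}$ and a.e. $x$ there is $M\in\partial^2f(x)$ such that*
$$\partial_*^2f(x)(d,d)=\{M(d,d)\}\qquad\forall d\in\mathscr D(\mu,x).$$

(iii) *The cone $\mathscr D(\mu,x)$ equals $E_n$ for $\mu^a$-a.e. $x$, and it lies in a hyperplane for $\mu^s$-a.e. $x$.*

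Proof. We proceed in four steps.

1) Let $f\in C^{1,1}$. We claim that for a.e. $x$ the components of every blow-up of $f$ at $x$ are quadratic forms on $U(x)$.

The limits $h_j(x)=\lim_{t\to0^+}f_{x,t}(d^j(x))$ exist a.e. By the theorems of Lusin and Egorov, almost all of $E_n$ is covered by countably many compact sets $F$ on which, for each $j$, this convergence is uniform and $d^j$, $h_j$ are continuous. Take $x\in F$ as in Lemma 2.8, a blow-up $G=\lim f_{x,t_i}$, and $y\in U(x)$. There are $y_i\to y$ with $x+t_iy_i\in F$. We use (1.1) at $y_i$ with $w=d^j(x+t_iy_i)$ and pass to the limit. This gives
$$G(y+sd^j(x))=G(y)+s\nabla G(y)d^j(x)+s^2h_j(x)\qquad\forall y\in U(x)\quad\forall s>0 .$$

Thus $G$ is a polynomial of degree at most two on each line in $U(x)$ parallel to some $d^j(x)$. The vectors $d^j(x)$ contain a basis of $U(x)$. Lagrange interpolation in each of the corresponding coordinates shows that $G|_{U(x)}$ is a polynomial. The bound $\|G(y)\|\leqslant C\|y\|^2$ forces it to be homogeneous of degree two.

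2) To prove (i), apply step 1) to $f^\mu$. Let $H$ be the difference of any two blow-ups of $f^\mu$ at $x$. Let $\widehat{\mathscr D}$ be the common zero set of all quadratic forms that vanish on $\mathscr D(\mu,x)$. Considering squares of linear forms, we see that $\widehat{\mathscr D}\subset U(x)$. The components of $H$ are quadratic forms on $U(x)$ and vanish on $\mathscr D(\mu,x)$. Hence they vanish on $\widehat{\mathscr D}$. Therefore $\widehat{\mathscr D}\subset\mathscr D_{f^\mu}(x)=\mathscr D(\mu,x)$, and the two sets coincide.

Lemma 2.1 (i), applied to $\nabla f^\mu$, shows that for a.e. $x$ every such $H$ satisfies $\nabla H=0$ on $V(\mu,x)$. Then $H=0$ on $V(\mu,x)$, and so $V(\mu,x)\subset\mathscr D(\mu,x)$. For $d\in\mathscr D(\mu,x)$ and $v\in V(\mu,x)$ we obtain
$$H(v+d)=H(v)+\nabla H(v)d+H(d)=0.$$
This proves (i).

3) To prove (ii), fix a point $x$ as in step 1) with $\mathscr D(\mu,x)\subset\mathscr D_f(x)$, and one blow-up $G$ of $f$ at $x$. We may assume that $U(x)\ne\{0\}$. On bounded sets, the Hessians of $\frac12f_{x,t}$ approach the compact convex set $\partial^2f(x)$ uniformly as $t\to0^+$, wherever they exist. Hence the mollifications $G^\delta$ of $G$ satisfy $\frac12\nabla^2G^\delta(y)\in\partial^2f(x)$ for all $y$.

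Let $\psi$ be a smooth, compactly supported probability density on $U(x)$. Then
$$M^\delta=\tfrac12\int_{U(x)}\psi\,\nabla^2G^\delta\,\mathrm dy\in\partial^2f(x).$$
For $d\in U(x)$, integration by parts and step 1) give
$$M^\delta(d,d)=\tfrac12\int_{U(x)}G^\delta\,\partial_d^2\psi\,\mathrm dy\ \longrightarrow\ \tfrac12\int_{U(x)}G\,\partial_d^2\psi\,\mathrm dy=G(d)$$
as $\delta\to0$. Any accumulation point $M$ of $M^\delta$ satisfies (ii).

4) The first part of (iii) follows from Rademacher's theorem. Suppose that the second part is false. Then there are a compact Lebesgue null set $F$ with $\mu(F)>0$, an integer $N$ and $c>0$ such that all eigenvalues of $P=\sum_{j\leqslant N}d^j(d^j)^T$ are at least $c$ on $F$.

Add the identities (2.2) for $d^1,\dots,d^N$ with $\varepsilon=c\mu(F)/(2N)$. We obtain measures $S,b,a$ with $|S|(E_n)\leqslant c\mu(F)/2$ such that $\tau=(T,b,a)$, where $T=P\mu|_F-S$, satisfies the equation of Lemma 2.2. The bound on $S$ implies that $\mathrm dT/\mathrm d\mu=P-\mathrm dS/\mathrm d\mu$ is positive definite on a set $F'\subset F$ with $\mu(F')>0$. After removing a $\mu$-null set, we have $|\tau|\ll\mu$ on $F'$. Then $|\tau|^s(F')=|\tau|(F')>0$, and $\mathrm dT/\mathrm d|\tau|$ is positive definite on $F'$. This contradicts Lemma 2.2. □

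Applying (iii) to the components of $f^\mu$, we obtain a second-order version of the converse of Rademacher's theorem ([5], Theorem 1.14).

**Corollary 3.2.** *A Radon measure $\mu$ is absolutely continuous if and only if every scalar $f\in C^{1,1}$ satisfies $\mathscr D_f(x)=E_n$ for $\mu$-a.e. $x$.*

We now show that the conditions of Theorem 3.1 are also sufficient.

**Theorem 3.3.** *Let $Z\subset E_n$ be an intersection of quadrics lying in a hyperplane, and let $V$ be a subspace with $Z+V=Z$. Then there is a probability measure $\mu$, carried by a compact Lebesgue null set $F$, such that*
$$\mathscr D(\mu,x)=Z\quad\text{and}\quad V(\mu,x)=V\qquad\text{for a.e. }x.$$
*Moreover, there is a scalar $f_0\in C^{1,1}$ such that at every $x\in F$ we have $\mathscr D_{f_0}(x)=Z$, and $\nabla f_0$ has no one-sided derivative in any direction $v\notin V$.*

Proof. In steps 1)–5) we assume that $V=\{0\}$ and $Z\subset\Pi$, and we use the set $\mathscr A$ from Lemma 2.9.

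1) *The measure.* Let $A_1,A_2,\dots$ run periodically through $\mathscr A$. Apply Lemma 2.9 to $A_s$ with $\varepsilon=2^{-s}$, and let $q_s$ be the number of pairs $(c_j,\xi_j)$ obtained. Split the positive integers into consecutive blocks $I_s$ of length $q_sl_s^3$. The integers $l_s$ will be specified in step 4), independently of the frequencies introduced below.

Assign the $q_s$ pairs cyclically to the indices $k\in I_s$, denote them by $(c_k,\xi_k)$, and put $\beta_k=c_k/l_s^3$. Each complete cycle contributes $A_s/l_s^3$ to the sum
$$\sum_{k\in I_s}\beta_k\xi_k\xi_k^T=A_s.\tag{3.1}$$

We choose successively nonzero frequencies $\zeta_k\in\mathbb Z^n$. With $N_k=\|\zeta_k\|$ and $\eta_k=\zeta_k/N_k$, we require
$$\|\eta_k-\xi_k\|\leqslant2^{-k},\qquad N_{k+1}\geqslant4N_k.\tag{3.2}$$
This allows $N_k$ to be as large as we wish. By $C_k$ we denote constants that may depend on $\zeta_1,\dots,\zeta_{k-1}$ but not on later frequencies. Each of steps 2)–4) imposes one further lower bound on $N_k$ in terms of such constants.

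Put $\theta_k(x)=\zeta_k^Tx$, $\rho_0=1$ and
$$\rho_k=\prod_{i\leqslant k}\big(1+\tfrac12\cos\theta_i\big).$$
By (3.2), no nontrivial combination of the $\zeta_k$ with coefficients $0,\pm1,\pm2$ vanishes. Expanding the product, we see that $\rho_k$ has mean value one and that each Fourier coefficient is eventually constant in $k$. Hence the measures $\rho_k\,\mathrm dx$ converge weakly to a periodic Radon measure $\mu_0$.

Let $\mathbb P$ be the normalized restriction of $\mu_0$ to $[0,2\pi)^n$. The same expansion gives $\int\cos\theta_k\,\mathrm d\mathbb P=1/4$, and $\int\cos\theta_i\cos\theta_k\,\mathrm d\mathbb P=1/16$ for $i\ne k$. So the functions
$$X_k=4\cos\theta_k-1$$
are pairwise orthogonal in $L^2(\mathbb P)$.

2) *The measure $\mu_0$ satisfies* (2.3). Put $r_0=1/4$. Once $\zeta_k$ is chosen, take $r_k\in(0,r_{k-1}/2)$ such that $\frac12\leqslant\rho_k(y)/\rho_k(x)\leqslant2$ whenever $\|x-y\|\leqslant4r_k$. We have $\cos\theta_k=N_k^{-1}\partial_{\eta_k}\sin\theta_k$. So for every ball $\mathscr B$ of radius at most one, the divergence theorem gives
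$$\Big|\int_{\mathscr B}(\rho_k-\rho_{k-1})\,\mathrm dx\Big|\leqslant\frac{C_k}{N_k}\leqslant2^{-k-1}\operatorname{vol}\mathscr B_{r_{k-1}}(0),$$
where the last inequality is our first requirement on $N_k$.

Let $\mathscr B=\mathscr B_r(x)$ with $r_{k+1}\leqslant r\leqslant4r_k$, and let $j>k$. Since $\rho_{k+1}\geqslant2^{-k-1}$, summation gives $|\int_{\mathscr B}(\rho_j-\rho_{k+1})|\leqslant\frac12\int_{\mathscr B}\rho_{k+1}$. Consequently,
$$\tfrac18\rho_k(x)\operatorname{vol}\mathscr B\leqslant\int_{\mathscr B}\rho_j\,\mathrm dy\leqslant\tfrac92\rho_k(x)\operatorname{vol}\mathscr B .$$
The lower bound passes to $\mu_0(\operatorname{cl}\mathscr B)$ and the upper bound to $\mu_0(\mathscr B)$. For small $r$, choose $k$ with $r_{k+1}\leqslant r/2\leqslant r_k$ and compare the radii $2r$ and $r/2$. We get
$$\mu_0(\mathscr B_{2r}(x))\leqslant36\cdot4^n\mu_0(\mathscr B_r(x)).$$

3) *We have $Z\subset\mathscr D(\mu_0,x)$ for $\mu_0$-a.e. $x$.* Fix a unit vector $d\in Z$. Let $T^{(s)}$ be the matrix given by Lemma 2.9 for block $s$. For $k\in I_s$ put
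$$T_k=T^{(s)}-T^{(s)}(\eta_k,\eta_k)\,\eta_k\eta_k^T .$$
Then $\|T_k\|\leqslant2$, and $\|T_k-T^{(s)}\|\leqslant4\cdot2^{-k}$ by (3.2). The same matrix $T^{(s)}$ serves the whole block, however long the block is. Hence
$$T_k(\eta_k,\eta_k)=0,\qquad T_k\to dd^T,\qquad\sum_k\|T_{k+1}-T_k\|<\infty.\tag{3.3}$$

Let $a_1,\dots,a_{n-1}$ be an orthonormal basis of $\eta_k^\perp$. By the first relation in (3.3), we can write $T_k:\nabla^2u=\sum_i\partial_{a_i}\partial_{b_i}u$ with $\|b_i\|\leqslant4$. Since $\partial_{a_i}\theta_k=0$, two integrations by parts give, for $u\in C_c^2$,
$$\int\rho_{k-1}\cos\theta_k\;T_k:\nabla^2u\,\mathrm dx=\frac1{N_k}\sum_i\int\sin\theta_k\;\partial_{\eta_k}\big(\partial_{a_i}\rho_{k-1}\,\partial_{b_i}u\big)\,\mathrm dx .$$
The modulus of the right-hand side is at most $C_kN_k^{-1}\int(\|\nabla u\|+\|\nabla^2u\|)\,\mathrm dx$, with $C_k$ independent of $d$. Our second requirement is $C_k/N_k\leqslant2^{-k}$.

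Put $\Phi_k(u)=\int\rho_k\,T_k:\nabla^2u\,\mathrm dx$. For $u$ supported in a fixed ball and with $\|u\|_{C^2}\leqslant1$, we now have
$$|\Phi_k(u)-\Phi_{k-1}(u)|\leqslant C\big(2^{-k}+\|T_k-T_{k-1}\|\big).$$
By (3.3), $\Phi_k(u)\to\int\nabla^2u(d,d)\,\mathrm d\mu_0$ uniformly in such $u$.

Let $\{u_i\}$ be a null sequence and $\chi\in C_c^\infty$. For fixed $k$, integration by parts shows that $\Phi_k(\chi u_i)\to0$. The uniform convergence and (2.1) then give $\int\chi\,\nabla^2u_i(d,d)\,\mathrm d\mu_0\to0$. Since $C_c^\infty$ is dense in $L^1(\mu_0)$, the constant field $d$ is closable for $\mu_0$. By step 2) and Lemma 2.6 it is regular. It remains to let $d$ run through a countable dense set of unit vectors of $Z$.

4) *There is a null sequence with $\nabla^2u_s-A_s\to0$ $\mathbb P$-a.e.* For $k\in I_s$ put
$$W_k=4\sum\beta_i\cos\theta_i\;\eta_i\eta_i^T,\qquad Y_k=\sum\beta_iX_i\,\eta_i\eta_i^T,$$
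where the sums run over $i\in I_s$, $i\leqslant k$. Let $k(s)=\max I_s$. By $K_s$ we denote constants that depend only on the $q_s$ pairs of block $s$.

By (3.1) and (3.2), the constant matrix $W_k-Y_k$ is within $K_sl_s^{-3}$ of the segment $[0,A_s]$. For $k=k(s)$ it is within $K_sl_s^{-3}$ of $A_s$. Orthogonality gives $\int\|Y_k\|^2\,\mathrm d\mathbb P\leqslant K_sl_s^{-3}$, and consecutive $Y_k$ differ by at most $K_sl_s^{-3}$. Mark every $l_s^2$-th index of the block, so that there are $q_sl_s$ marked indices. Comparing each $Y_k$ with the nearest marked one, we find that
$$\int\max_{k\in I_s}\|Y_k\|^2\,\mathrm d\mathbb P\leqslant K_sl_s^{-2}.$$

Let $R=1+\max_{A\in\mathscr A}\|A\|$. By Chebyshev's inequality we can fix $l_s$, independently of the frequencies, so large that $4|\beta_k|\leqslant1$ and that
$$\max_{k\in I_s}\|W_k\|\leqslant R,\qquad\|W_{k(s)}-A_s\|\leqslant1/s\tag{3.4}$$
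outside a set of $\mathbb P$-measure at most $2^{-s}$.

Take a smooth function $\kappa$ on matrices, with values in $[0,1]$, such that $\kappa(W)=1$ for $\|W\|\leqslant R$ and $\kappa(W)=0$ for $\|W\|\geqslant R+1$. For $k\in I_s$ define
$$\kappa_k=\kappa(\widetilde W_{k-1}),\qquad\widetilde W_k=\widetilde W_{k-1}+4\beta_k\kappa_k\cos\theta_k\;\eta_k\eta_k^T,$$
where $\widetilde W_{k-1}$ is read as zero for the first index of the block. Then $\|\widetilde W_k\|\leqslant R+2$ everywhere, and $\widetilde W_k=W_k$ wherever (3.4) holds.

The function $\kappa_k$ is smooth, periodic and determined by the earlier frequencies. Hence $w_k=-4\beta_kN_k^{-2}\kappa_k\cos\theta_k$ satisfies
$$|w_k|+\|\nabla w_k\|+\|\nabla^2w_k-4\beta_k\kappa_k\cos\theta_k\;\eta_k\eta_k^T\|\leqslant C_k/N_k\leqslant2^{-k},$$
where the last inequality is our third requirement. So the functions $u_s=\sum_{k\in I_s}w_k$ form a null sequence, and $\nabla^2u_s-\widetilde W_{k(s)}\to0$ uniformly. The claim follows from (3.4) and the Borel–Cantelli lemma.

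5) *Conclusion for $V=\{0\}$.* By Egorov's theorem, the convergence in step 4) is uniform on a compact set $F$ with $\mathbb P(F)>0$. Each $A\in\mathscr A$ occurs infinitely often among the $A_s$. So Lemma 2.4 gives a scalar function $f_0$ whose blow-ups at any $x\in F$ include the forms of some matrix $B$ and of all $B+A$, $A\in\mathscr A$. By (2.8), $\mathscr D_{f_0}(x)\subset Z$ on $F$.

If $\nabla f_0$ has a one-sided derivative at $x\in F$ in a direction $v$, then all blow-ups have the same gradient at $v$. Thus $Av=0$ for all $A\in\mathscr A$, and $v=0$ by (2.8).

By step 3) we can shrink $F$, keeping it compact and of positive measure, so that $\mathscr D_{f_0}(x)=Z$ on $F$. Let $\mu$ be the normalized restriction of $\mu_0$ to $F$. For $\mu$-a.e. $x$,
$$Z\subset\mathscr D(\mu_0,x)\subset\mathscr D_{f^\mu}(x)\subset\mathscr D_{f_0}(x)=Z .$$
Lemma 2.1 (i), applied to $\nabla f_0$, gives $V(\mu,x)=\{0\}$ a.e. By Rademacher's theorem, $F$ is Lebesgue null.

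6) *The general case.* Write $E_n=V^\perp\times V$ and $Z=Z'\times V$. Then $Z'=Z\cap V^\perp$ is an intersection of quadrics lying in a hyperplane of $V^\perp$. Construct $\mu'$, $F'$ and $f_0'$ for $Z'$ as above. Let $F$ be the product of $F'$ and a closed unit cube of $V$. Let $\mu$ be the product of $\mu'$ and the Lebesgue measure on this cube, and put $f_0(x',v)=f_0'(x')$.

The assertions on $F$ and $f_0$ are immediate. They give $\mathscr D(\mu,x)\subset Z$ and $V(\mu,x)\subset V$ a.e. The theorems of Rademacher and Fubini, applied to the function from Lemma 2.1 (ii), give $V\subset V(\mu,x)$ a.e. Fubini's theorem, applied to the restrictions of $f^\mu$ to translates of $V^\perp$, gives $Z'\subset\mathscr D(\mu,x)$ a.e. Now Theorem 3.1 (i) yields $Z=Z'+V\subset\mathscr D(\mu,x)$ a.e. □

Recall that a set is *purely unrectifiable* if it meets every Lipschitz curve in a set of zero length.

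**Corollary 3.4.** *If $V=\{0\}$, the set $F$ in Theorem 3.3 is purely unrectifiable. In particular, for each hyperplane $\Pi$ there is a purely unrectifiable compact set $F$ with the following property. For every $f\in C^{1,1}$ there are $x\in F$ and $M\in\partial^2f(x)$ such that*
$$f(x+d)=f(x)+\nabla f(x)d+\tfrac12M(d,d)+o(\|d\|^2)\qquad\text{as }d\to0,\ d\in\Pi .$$

Proof. Suppose that a Lipschitz curve $\gamma$ meets $F$ in a set of positive length. Then there is $t$ such that $\gamma(t)\in F$, $\gamma'(t)\neq0$ and $\nabla f_0\circ\gamma$ is differentiable at $t$. Being locally Lipschitz, $\nabla f_0$ then has a derivative at $\gamma(t)$ in the direction $\gamma'(t)$, which is impossible.

For the second assertion take $Z=\Pi$ and use Theorem 3.1 (ii). The convergence $f_{x,t}(d)\to M(d,d)$ is uniform on the unit sphere of $\Pi$ by equicontinuity. □

## 4. Low dimensions and Pareto optimal solutions

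Theorems 3.1 and 3.3 give the complete list of cones $\mathscr D(\mu,x)$ for singular measures.

- For $n=2$ they are $\{0\}$ and the lines. So linearity survives in the plane, although the cone may be larger than $V(\mu,x)$.
- For $n=3$ they are $\{0\}$, the lines, the planes and the unions of two lines. Thus the second derivatives in the directions $e_1$ and $e_2$ may exist a.e. for all $C^{1,1}$ functions, while one such function has no second derivative in the direction $e_1+e_2$ at any point of $\operatorname{supp}\mu$.
- For $n\geqslant4$ curved cones appear, such as the circular cone mentioned in the Introduction.

Remark 4.1. Consider the problem of minimizing $(f_1,\dots,f_m)$ subject to $g_1\leqslant0,\dots,g_l\leqslant0$, where $L=(f,g)\in C^{1,1}$. A direction $d$ is *critical* at a feasible point $\overline x$ if $\nabla f_i(\overline x)d\leqslant0$ for all $i$ and $\nabla g_j(\overline x)d\leqslant0$ for all active $j$. A *multiplier* is a nonzero vector $p\geqslant0$ in $E_{m+l}$ with $p^T\nabla L(\overline x)=0$ and $p_{m+j}g_j(\overline x)=0$ for all $j$. By [11], Theorem 4.1, if $\overline x$ is a local Pareto optimal solution, then for each critical $d$ and each $\gamma\in\partial_*^2L(\overline x)(d,d)$ some multiplier satisfies $p^T\gamma\geqslant0$.

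Let $\mu$ be any Radon measure. By Theorem 3.1 (ii), at $\mu$-a.e. such solution there is $M\in\partial^2L(\overline x)$ for which this condition takes the classical form $p^TM(d,d)\geqslant0$ in all critical directions $d\in\mathscr D(\overline{\phantom{x}}\!\!\!\mu,\overline x)=\mathscr D_{f^\mu}(\overline x)$. In these directions the multiplier depends on $d$ only.

Remark 4.2. Under (2.3), Lemmas 2.5 and 2.6 describe $\mathscr D(\mu,x)$ by means of $C^2$ functions alone: a bounded Borel field takes values in $\mathscr D(\mu,x)$ a.e. if and only if it is closable. We do not know whether this description holds without (2.3). Nor do we know whether the function $f^\mu$ of Lemma 2.3 can always be taken scalar. Theorems 3.1 and 3.3 do not depend on either question.
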